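# Exact stochastic scale invariance: non-uniqueness and attainable statistics. Application to tests of multifractality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous cascades are stationary random measures on which a change of time scale acts, in law, as multiplication by an independent random factor. We study how much this property determines. We first show that it does not characterize the log-normal cascade, even if the integral scale, the range of dependence and the correlation functions up to any given order are also prescribed. Our main result concerns the shape of the measure, that is, its normalized restriction to an interval. For a subcritical scaling function $\zeta$ whose random factor is non-degenerate and has an integrable logarithm, we determine the weak closure of the set of possible shape laws. It consists of all self-similar shapes whose mean logarithmic exponent is at most $\zeta'(0)$. Measures with a finite, but not uniformly bounded, range of dependence already give this closure. We then construct mixing measures with exact log-normal scaling that violate the multifractal formalism and have any critical moment order strictly between 1 and the usual value. Finally, we show that no scale-invariant test of the Brownian hypothesis has non-trivial power uniformly over exactly scaling alternatives of a given intermittency.

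## I. Introduction

The idea that fluctuations at two scales differ, in law, by an independent multiplicative factor is central to the description of turbulence [1], [2] and of financial volatility [3]. The continuous cascades of [4], [5] realize it for a stationary random measure $M$. For the cascade of Bacry and Muzy [5] one has, for all $0<s\le1$,

$$\{M(sB)\}_{B\subset[0,T]}\overset{\mathcal L}{=}s\,e^{\Omega_{\ln(1/s)}}\{M(B)\}_{B\subset[0,T]},\tag{1}$$

where $\Omega$ is a Lévy process independent of $M$. A Brownian motion run with the clock $M$ is a Multifractal Random Walk (MRW).

Bacry, Kozhemyak and Muzy [3] regard this property as the multifractal counterpart of the stability of Brownian motion under aggregation. They deduce from it that, inside one integral scale, the variance and the integral scale affect the data only through an overall factor. They estimate the intermittency coefficient $\lambda^2$ from what remains, and they propose a semi-parametric test of multifractality as a further goal.

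This raises a basic question: what does (1) say about the data if $M$ is not assumed to be a cascade? Allez, Rhodes and Vargas [6] asked whether the known measures are the only stochastically scale-invariant ones (see also [7]). They obtained a characterization for a different equation, $\star$-scale invariance, which postulates an independent multiplier field on the whole line. That result was extended to Lévy multipliers in [8]. Fine properties of the known solutions of (1) are studied in [9]. To our knowledge, the question has remained open for (1) itself.

We prove three results.

1. For $0<\lambda^2<1/2$ and every $k\ge2$, equation (1) has a solution that is not a Gaussian multiplicative chaos but shares with the log-normal cascade its factor $\Omega$, its scale $T$, its independence beyond $T$ and its first $k$ moment measures (Theorem 1).
2. Under assumption (H) below, the normalized laws of solutions are described up to weak closure by self-similarity and one inequality. This inequality involves the scaling function only through $\zeta'(0)$ (Theorem 2).
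3. For mixing log-normal solutions, (1) determines neither the order at which moments diverge nor the singularity spectrum (Theorem 3).

By the second result, a measure can have exactly log-normal scaling and look, up to an overall factor, as close as one wishes to Lebesgue measure or to a less intermittent cascade. The tests and estimators of [3], [10], [11] therefore rely on more than scale invariance.

The main tool is a local modification of the noise that generates a cascade. It is performed at all scales, and each modification is exactly invisible in windows that are small compared with it. Several ingredients are classical: Kahane's martingales [12], Matérn's thinning [13], the quasi-tiling argument of Ornstein and Weiss [14], and Berman's Fourier method for local times [15]. Theorem 1 uses Bernstein's parity example, in the spirit of the weak Brownian motions of [16]. Theorem 3 uses a random scenery in the sense of Kesten and Spitzer [17].

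Section II contains the definitions. Section III introduces the modifications and proves non-uniqueness. Section IV determines the attainable shapes, and Section V deals with moments and singularities. The statistical consequences are given in Section VI and some open questions in Section VII. Two technical constructions are deferred to the Appendices.

## II. Definitions and basic properties

### A. Exactly scaling measures

Let $\Omega$ be a Lévy process, and set $\psi(q)=\ln\mathbb E\,e^{q\Omega_1}$ and $\zeta(q)=q-\psi(q)$. We always assume:

**(H)** $\Omega_1$ is integrable and not constant, $\psi(1)=0$, and $\psi(p)<p-1$ for some $p>1$.

By convexity, the last inequality holds for all $p>1$ close to 1, and

$$a:=-\mathbb E\,\Omega_1>0,\qquad b:=\mathbb E\,\Omega_1e^{\Omega_1}\in(0,1),\qquad \zeta'(0)=1+a .$$

In the *log-normal case*, $\psi(q)=2\lambda^2q(q-1)$ and $a=b=2\lambda^2$. Then (H) means $0<\lambda^2<1/2$.

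A stationary random Radon measure $M$ on $\mathbb R$ is *exactly scaling* on the scale $T$ if $M[0,T]>0$ a.s. and (1) holds. It has *range* $R$ if its restrictions to $(-\infty,x)$ and $(x+R,\infty)$ are independent for all $x$. It has *unit mean* if $\mathbb EM$ is Lebesgue measure.

### B. The standard cascade

We identify the point $(y,\ell)$ of the upper half-plane with the interval $[y,y+\ell)$. Let $C(x)$ be the set of intervals containing $x$. A *noise* of intensity $\nu$ is an independently scattered random measure $\mathcal P$ with $\mathcal P(B)\overset{\mathcal L}=\Omega_{\nu(B)}$. Take

$$\nu_R(dy,d\ell)=dy\,\big(\ell^{-2}\mathbf 1_{\ell<R}\,d\ell+R^{-1}\delta_R(d\ell)\big).$$

The *standard cascade* of integral scale $R$ is the limit of $\exp\mathcal P(C(x)\cap\{\ell\ge r\})\,dx$ as $r\to0$. It is exactly scaling on the scale $R$, with range $R$ and unit mean. In the log-normal case the mass of an interval has finite moments of orders $0<q<1/(2\lambda^2)$ and infinite moments of orders $q>1/(2\lambda^2)$ [5].

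### C. Two elementary lemmas

**Lemma 1 (Noise seen through a window).** *Let $\nu$ be carried by intervals of length at least $D$, and give finite mass to those meeting $W=[x_0,x_0+D]$. Then*

$$\{\mathcal P(C(x))\}_{x\in W}\overset{\mathcal L}=\{\Omega'_{c}+\Omega''_{l(x)}+\Omega'''_{r(x)}\}_{x\in W},$$

*with three independent copies of $\Omega$. Here $c$, $l(x)$ and $r(x)$ are the masses of the intervals that contain $W$, that have their left end in $(x_0,x]$, and that have their right end in $(x,x_0+D]$.*

*Proof.* These families partition $C(x)$. As $x$ varies they stay in three disjoint sets, because no interval has both ends in $(x_0,x_0+D]$. ∎

We always use the locally bounded versions given by this decomposition.

**Lemma 2 (Averaging).** *Let $1<p\le2$. Let $Y_j\ge0$ be measurable random functions such that, for each $x$, $(Y_j(x))_{j\ge0}$ is a martingale for a common filtration $(\mathcal F_j)$, with $Y_0=1$ and $\mathbb EY_j(x)^p\le\kappa_j$. Suppose that, given $\mathcal F_{j-1}$, the restrictions of $Y_j$ to sets at mutual distances at least $d_j$ are independent. If*

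$$S=\sum_{j\ge1}(d_j^{p-1}\kappa_j)^{1/p}<\infty,$$

*then $Y_j\,dx$ converges a.s. to a measure $M$ of unit mean. For bounded $f$ with compact support,*

$$\Big\|\int f\,dM-\int f\,dx\Big\|_{L^p(\mathbb P)}\le CS\,\|f\|_{p}.$$

*Proof.* Cut the line into intervals of length $d_j$. Given $\mathcal F_{j-1}$, the integrals of $f(Y_j-Y_{j-1})$ over the even intervals are independent and centred. The same holds for the odd ones. The von Bahr–Esseen inequality $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ for independent centred variables [18], followed by Hölder's inequality on each interval, gives

$$\mathbb E\Big|\int f\,(Y_j-Y_{j-1})\,dx\Big|^p\le Cd_j^{p-1}\kappa_j\|f\|_p^p .$$

It remains to sum the $p$-th roots and apply the martingale convergence theorem. ∎

## III. Local modifications of a cascade

### A. Motifs and packings

For $g=(z,s)$ with $s>0$, set $g(y,\ell)=(z+sy,s\ell)$. If $K$ is a relatively compact subset of the half-plane, we call $gK$ a *tile* of *mesh* $s$.

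A *packing* of $K$ is a point process of elements $g$ whose tiles are disjoint. We require it to be obtained from finitely many independent Poisson processes, with intensities proportional to $s^{-2}dz\,ds$, by a rule that commutes with affine maps. The rule must be local: the presence of $g$ depends only on the Poisson points in $gU$, for a fixed compact set $U$. In particular, the law of a packing is invariant under translations and dilations.

Let $K^\circ$ be a Borel set of intervals of length at least 1 contained in $[0,A]$. Put $F^\circ(x)=\mathcal P(K^\circ\cap C(x))$, where $\mathcal P$ has intensity $\ell^{-2}dy\,d\ell$. A *motif with horizon $D$* is a measurable process $F$ with bounded paths, vanishing outside $[0,A]$, that has the same law as $F^\circ$ on every interval of length $D$. Nothing is required of its law on longer intervals.

Take a motif and a packing of a set $K\supset K^\circ$, independent of the noise. Take $S$ and $R$ such that the intervals of $gK^\circ$ are shorter than $R$ whenever $s<S$. In the standard cascade of integral scale $R$, for each tile of mesh $s<S$, replace

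$$\mathcal P(gK^\circ\cap C(x))\quad\text{by}\quad F_g\big((x-z)/s\big),$$

where the $F_g$ are independent copies of $F$. We call these tiles *modified*, and the noise outside their sets $gK^\circ$ *free*. Let $M_{R,S}$ be the resulting measure.

**Proposition 1 (Modified cascades are exactly scaling).** *The measure $M_{R,S}$ is well defined and has unit mean, finite range and a finite moment of some order $p>1$. If $T=DS\le R$, it is exactly scaling on the scale $T$, with the same process $\Omega$.*

*Proof.* Condition on the packing, and let $r_j=2^{1-j}R$. Let $Y_j$ be the product of the factors coming from modified tiles of mesh at least $r_j$ and from the free noise with $\ell\ge r_j$. The one-point laws of $F$ and $F^\circ$ agree. So Lemma 2 applies with $\kappa_j=(eR/r_j)^{\psi(p)}$ and $d_j=2Ar_j$, and its series converges by (H).

Each $Y_j$ is locally bounded away from 0 and $\infty$. The vanishing of the measure on an open interval is thus a tail event. Its probability is less than one, hence zero. Stationarity follows from the invariance of the packing. The range is finite because the rule is local and the modified tiles and free intervals have bounded size.

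The scaling relation follows from three identities in law.

(i) By dilation invariance, $M_{R,S}(s\,\cdot)\overset{\mathcal L}=s\,M_{R/s,\,S/s}$.

(ii) On $[0,T]$, $M_{R/s,\,S/s}\overset{\mathcal L}=M_{R/s,\,S}$. Indeed, in the units of a tile of mesh at least $S$, the window has length at most $D$. Given the packing, the modification of such a tile can therefore be undone without changing the law on the window.

(iii) On $[0,T]$, $M_{R/s,\,S}\overset{\mathcal L}=e^{\Omega_{\ln(1/s)}}M_{R,S}$. The two measures differ only through the free noise on $\{\ell\ge R\}$. For both $\nu_R$ and $\nu_{R/s}$, the left ends and the right ends of these intervals have density $1/R$. The masses of those containing a given point are $1$ and $1+\ln(1/s)$ respectively. Lemma 1 gives the identity. ∎

### B. Non-uniqueness

**Theorem 1 (Exact scaling does not characterize the log-normal cascade).** *Let $0<\lambda^2<1/2$, $T>0$ and $k\ge2$. Let $M^\circ$ be the standard log-normal cascade with these parameters. There is a measure $M$, exactly scaling on the scale $T$ with the same $\lambda^2$ and with range $T$, such that*

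$$\mathbb E\,M(E_1)\cdots M(E_j)=\mathbb E\,M^\circ(E_1)\cdots M^\circ(E_j)$$

*for all $j\le k$ and all Borel sets $E_i$, while the moment measures of order $k+1$ differ. In particular, $M$ is not a Gaussian multiplicative chaos.*

*Proof.* For $0\le i\le k$ let $B_i=[10i,10i+1)\times[1,1.1)$. Put $K^\circ=\bigcup B_i$ and $A=10k+3$. The intervals of $B_i$ lie in $[10i,10i+3)$, which we call the *shadow* of $B_i$.

Choose a strictly increasing function $\chi$ with $|\chi|\le1$ and $\mathbb E\chi(\mathcal P(B_0))=0$. Give the noise on $K^\circ$ the probability density

$$1+\prod_{i=0}^k\chi(\mathcal P(B_i)),$$

and let $F$ be the process $F^\circ$ under this new law. Integrating out the noise on any one $B_i$ restores the original law. Thus $F\overset{\mathcal L}=F^\circ$ on every set that misses one shadow. In particular, $F$ is a motif with horizon $D=10k-3$.

For the packing, start from a Poisson process. Keep $g=(z,s)$ unless there is a Poisson point $g'=(z',s')$ with $z'<z$ and $g'K^\circ\cap gK^\circ\neq\emptyset$. Let $M=M_{T,\,T/D}$. It is exactly scaling by Proposition 1.

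*Moments.* For $p>1$ close to 1, $\mathbb EM[0,t]^p=Ct^{\zeta(p)}$ with $\zeta(p)>1$. So $M$ has no atoms, and neither does $M^\circ$. It therefore suffices to consider bounded sets $E_i$ at positive mutual distances. Sufficiently small scales contribute independent factors of mean one to these sets, so the moments can be computed at a finite cut-off.

Any $j\le k$ points miss a shadow of each tile. This proves equality up to order $k$.

For $k+1$ points, a modified tile has no effect unless each shadow contains exactly one point $x_i$. In that case it multiplies the correlation function by

$$1+\prod_i\mathbb E\big[\chi(\mathcal P(B_i))\,e^{\mathcal P(B_i\cap C(x_i))}\big],$$

written in the units of the tile. Each expectation is a covariance of two increasing functions of $\mathcal P(B_i\cap C(x_i))$. It is nonnegative, and positive if $x_i\in(10i,10i+2)$. Hence the correlation function of order $k+1$ is strictly larger than that of $M^\circ$ on an open set. For a Gaussian chaos it would be determined by the functions of orders 1 and 2.

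*Range.* Fix $x$. Call a modified tile *left-visible* if all its shadows meet $(-\infty,x)$, and *right-visible* if they all meet $(x+T,\infty)$. Since $T>Ds\ge17s$, a modified tile that affects both half-lines has a shadow inside $[x,x+T]$.

It follows that a visible tile affects only one half-line. Every other modified tile has a shadow that misses both, and its modification can be undone. No noise interval is longer than $T$. Given the packing, the two restrictions of $M$ are thus independent. Their conditional laws depend only on the left-visible and on the right-visible tiles respectively.

These two families depend on disjoint parts of the Poisson process. Suppose indeed that $(z',s')$ could influence both a left-visible $(z,s)$ and a right-visible $(z'',s'')$. Then $s'\le1.1s$ and $s''\le1.21s$, while

$$z'\le z<x-10ks,\qquad z'+As'>z''>x+T-3s''.$$

With $T>(10k-3)s$, this gives $1.1(10k+3)>20k-6.63$, which is false for $k\ge2$. ∎

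## IV. Attainable shapes

### A. Statement and necessary condition

If a measure $M$ charges a compact interval $I$, let $M^I$ be the probability measure obtained by normalizing $M|_I$ and mapping $I$ onto $[0,1]$ by an increasing affine map. The *shape* of an exactly scaling measure is $M^{[0,T]}$.

A random probability measure $\pi$ on $[0,1]$ is a *self-similar shape* if, for every non-degenerate closed interval $I\subset[0,1]$, we have $\pi(I)>0$ a.s. and $\pi^I\overset{\mathcal L}=\pi$. This is a form of Novikov's scale similarity of breakdown coefficients [19], with no independence assumption.

**Notation.** $\mathcal S(\alpha)$ is the set of laws of self-similar shapes such that

$$-\mathbb E\ln\pi(I)\le\alpha\ln(1/|I|)\qquad\text{for all } I.$$

Closures refer to convergence in law, for the weak topology on probability measures on $[0,1]$.

**Theorem 2 (Attainable shapes).** *Assume (H) and fix $T$. The closure of the set of shape laws of exactly scaling measures with scaling function $\zeta$ is $\mathcal S(\zeta'(0))$. The closure is the same if one keeps only the measures with unit mean, finite range and a finite moment of some order $p>1$.*

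The set $\mathcal S(1+a)$ contains Lebesgue measure. It also contains the shape of every standard cascade, log-normal or not, whose scaling function has slope at most $1+a$ at zero.

The proof occupies the rest of this section. We take $T=1$ and begin with the inclusion of the closure in $\mathcal S(1+a)$.

Let $M$ be exactly scaling, with shape $\pi$. Stationarity and (1) show that $\pi$ is self-similar. Put $X=\ln M[0,1]$ and $X'=\ln M(I)\le X$. Then $X'\overset{\mathcal L}=X+Y$, where $Y$ is integrable with mean $(1+a)\ln|I|$. If $h_c$ denotes truncation to $[-c,c]$, we get

$$\mathbb E[h_c(X)-h_c(X')]=\mathbb E[h_c(X)-h_c(X+Y)].$$

Let $c\to\infty$, using monotone convergence on the left and dominated convergence on the right. This gives $-\mathbb E\ln\pi(I)=(1+a)\ln(1/|I|)$.

Next, $\mathcal S(\alpha)$ is closed. The mass of a closed interval is upper semicontinuous, so the inequality passes to a limit $\pi$ by Fatou's lemma. In particular $\pi(I)>0$ a.s. The identity $\pi^I\overset{\mathcal L}=\pi$ passes to the limit if the ends of $I$ avoid the countable set of fixed atoms of $\pi$. Given $x\in[0,1]$, we can choose such an $I$ in which the point corresponding to $x$ also avoids this set. Hence $\pi$ has no fixed atoms, and the identity holds for all $I$. The same argument shows that no self-similar shape has fixed atoms.

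For the converse, fix a target $\pi\in\mathcal S(1+a)$. After replacing $\pi$ by Lebesgue measure with a small probability, we may assume that $\pi\in\mathcal S(\alpha_0)$ with $\alpha_0<1+a$. We shall build a motif that, with high probability, imitates $\pi$ over a very long range of scales.

Fix a small $\varepsilon>0$ and a large integer $m$. Let $\pi_i=\pi([\frac{i-1}m,\frac im])$ and

$$\alpha=-\frac1{m\ln m}\sum_{i=1}^m\mathbb E\ln\pi_i,\qquad \theta_*=\min\Big(1,\frac\alpha{a+b}\Big),\qquad \eta=\frac\varepsilon4\,(a\theta_*-\alpha+1).$$

By Jensen's inequality, $1\le\alpha\le\alpha_0$. Since $\alpha-1<a$ and $b<1$, we have $\eta>0$. Fix $p\in(1,2]$ with $p\le1+\eta$ and $\psi(p)<p-1$.

A last parameter $N$ will tend to infinity, with the others fixed. All terms $o(N)$ are bounded by a deterministic $o(N)$, uniformly in the indices involved.

### B. Motifs made of words

Let $A=\lceil Ne^N\rceil$ and $K=[0,A)\times[1,A)$. Let $K^\circ$ consist of the intervals contained in $[0,A)$ with length in $[1,e^N)$. Let $\phi_+(x)$ and $\phi_-(x)$ be the masses of those whose left end, respectively right end, is at most $x$. Both functions are nondecreasing and 1-Lipschitz, and

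$$0\le\phi_+-\phi_-\le N,\qquad \phi_-(x+1)\le\phi_+(x),\qquad \phi_+'\ge\tfrac12\ \text{ on }(0,A-2).$$

On the *bulk* $[e^N,A-e^N]$, we have $\phi_+(x)=\beta x$ and $\phi_-(x)=\beta x-N$, with $\beta=1-e^{-N}$.

Put $n=N+1$. Suppose that the increments of a process $Z$ on every interval of length $n$ have the law of those of $\Omega$. Then

$$F(x)=Z(\phi_+(x))-Z(\phi_-(x))\tag{2}$$

is a motif with horizon 1. Indeed, on $[x_0,x_0+1]$ it involves only the increments of $Z$ on $[\phi_-(x_0),\phi_+(x_0+1)]$, an interval of length at most $n$. Cutting this interval at $\phi_-(x_0+1)$ and $\phi_+(x_0)$ gives exactly the decomposition of $F^\circ$ in Lemma 1.

A *word* is a path on $[0,n]$ starting from 0. Let $Q$ be the law of $\Omega$ on $[0,n]$. We shall obtain $Z$ by concatenating the increments of a sequence of words $(w_i)_{i\in\mathbb Z}$.

Write $[v,u]_\theta$ for the word with the increments of $v$ on $[0,\theta n]$ and those of $u$ afterwards. A finite measure on pairs $(w,w')$ is *admissible* if, for every $\theta\in[0,1]$, the image measure of $[w',w]_\theta$ is proportional to $Q$. An interval of length $n$ covers the end of one word and the complementary beginning of the next. So (2) is a motif as soon as every pair $(w_i,w_{i+1})$ has an admissible law.

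Sums of admissible measures are admissible. If $u$ and $v$ are independent with law $Q$, then the pairs

$$(u,[v,u]_\theta),\qquad([v,u]_\theta,u),\qquad(u,v)\tag{3}$$

have admissible laws, since each splice is made of disjoint pieces of $u$ and $v$.

The sequence of words will be drawn in one of two modes. The first imitates $\pi$. The second is rare and restores admissibility.

### C. The imitation mode

Under $Q^*(dv)=e^{v(n)}Q(dv)$, the word $v$ is a Lévy process with mean $b$ per unit time. By the law of large numbers, there is a sequence $\delta_N=o(N)$ such that the sets

$$\mathcal E=\{u:\sup_t|u(t)+at|\le\delta_N\},\qquad \mathcal E^*=\{v:\sup_t|v(t)-bt|\le\delta_N\}$$

satisfy $Q(\mathcal E)\to1$ and $Q^*(\mathcal E^*)\to1$. We use the imitation mode with probability $(1-\varepsilon)Q(\mathcal E)$. In this mode we draw $u$ and $v$ once and independently, with laws $Q(\cdot\,|\,\mathcal E)$ and $Q^*(\cdot\,|\,\mathcal E^*)$.

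Set

$$k_1=\Big\lfloor\frac{(1-\varepsilon)N}{\ln m}\Big\rfloor,\qquad t_k=\frac{k\ln m}N,\qquad\theta_0=0,\qquad\theta_k=\theta_*(1-t_k)\quad(1\le k\le k_1).$$

A *slot of type $k$* is the pair of consecutive words $([v,u]_{\theta_k},u)$. The sequence will consist of slots. We say that $x$ belongs to a slot if $\phi_+(x)$ does. Since $N<n$ and every slot is preceded by $u$, the profile of $F$ on a slot in the bulk depends only on $u$, $v$ and the type.

Let $\sigma_k$ be the integral of $e^F$ over such a slot of type $k$. The value $F(x)$ is an increment over a stretch of length $N$. The portion of this stretch taken from $v$ has maximal length $\theta_kN+O(1)$, and is within $O(1)$ of this maximum on an interval of unit length. Hence

$$\sigma_k\ \text{ and }\ \sup_{\rm slot}e^F\quad\text{are both equal to}\quad\exp\{((a+b)\theta_k-a)N+o(N)\}.\tag{4}$$

Arrange $m^{\lfloor N/\ln m\rfloor}$ slots on a circle, and divide it into $m$-adic arcs. An arc of level $k$ has $e^{(1-t_k)N+O(1)}$ slots. Give the circle mass $\mu=1$. Down to level $k_1$, divide the mass of each arc among its $m$ children in proportions given by an independent copy of $(\pi_1,\dots,\pi_m)$.

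An arc $I$ of level $k<k_1$ is *regular* if

$$|\ln\mu(I)+\alpha t_kN|\le\eta N$$

and the corresponding inequality holds for all its ancestors. An arc is *terminal* if it is not regular but its parent is. The terminal arcs partition the circle.

Put $\Gamma=e^{(\alpha-a+2\eta)N}$. In each terminal arc $J$ of level $k$, give type $k$ to the first $\lfloor\Gamma\mu(J)/\sigma_k\rfloor$ slots, and type 0 to the others. Finally, repeat the circle periodically and shift it by a uniform number of words.

We must check that there is enough room. The parent $J^+$ of $J$ is regular, and $\mu(J)\le\mu(J^+)$. By (4), the proportion of slots of type $k$ in $J$ is at most

$$\exp\{[(1-t_k)(\alpha-1-(a+b)\theta_*)+3\eta]N+o(N)\}\le e^{-b\theta_kN-\eta N+o(N)}.\tag{5}$$

The last step uses $1-t_k\ge\varepsilon$ and the definition of $\eta$. The construction is thus possible for large $N$.

**Lemma 3 (Masses of regular arcs).** *Uniformly over the regular arcs $I$ lying in the bulk,*

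$$\int_Ie^F dx=(1+o(1))\,\Gamma\mu(I),\qquad\sup_Ie^F\le e^{-\eta N+o(N)}\,\Gamma\mu(I).$$

*Proof.* Since $(a+b)\theta_*\le\alpha$, (4) and the regularity of $J^+$ give

$$\sigma_k\le e^{-\eta N+o(N)}\,\Gamma\mu(J^+)$$

for every terminal arc $J$ of level $k$. This bounds the rounding error in $J$. If $J\subset I$, then $J^+\subset I$, and the sum of $\mu(J^+)$ over all such $J$ is at most $mk_1\mu(I)$. The total rounding error is therefore negligible.

If $I$ has level $j$, its slots of type 0 contribute at most $e^{(1-t_j-a)N+o(N)}$. Since $\alpha\ge1$, this is at most $e^{-\eta N+o(N)}\Gamma\mu(I)$. The bound on the supremum follows from the same two estimates and (4). ∎

### D. The compensation mode

In the imitation mode, a given pair $(w_i,w_{i+1})$ is, with equal probabilities, one of the first two pairs in (3), for a uniformly chosen slot. Let $R_k$ be the sub-probability law of $(u,v)$ on the event that this mode is used and the chosen slot has type $k$. Only the part of $v$ before time $\theta_kn$ matters, so in defining $R_k$ we resample its later increments from $Q$.

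The law of the relevant part of $v$ has density at most $e^{b\theta_kN+o(N)}$ with respect to its law under $Q$. Together with (5), this gives, for large $N$,

$$R_k\le c_k\,Q\otimes Q,\qquad\text{where } c_0=1-\varepsilon\ \text{ and }\ c_k=\frac{\varepsilon}{2k_1}\ \ (1\le k\le k_1).$$

Let $G=\lceil2/\varepsilon\rceil$, and define

$$S_k=\frac{G+1}G\,(c_k\,Q\otimes Q-R_k),\qquad S'=\frac\varepsilon2\,Q-\frac1{G+1}\sum_k\bar S_k,$$

where $\bar S_k$ is the $u$-marginal of $S_k$. These are positive measures, because $1/G\le\varepsilon/2$. Since $\sum c_k=1-\varepsilon/2$, their total mass is one minus the probability of the imitation mode.

In the compensation mode we concatenate independent *blocks* of $2G+2$ words, and shift the sequence by a uniform number of words modulo $2G+2$. Each block starts with a fresh independent word $z$ of law $Q$. Its remaining words are drawn with the following weights, normalized to total mass one:

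* with weight $S_k(du,dv)$, the block is $(z,u)$ followed by $G$ copies of $([v,u]_{\theta_k},u)$;
* with weight $S'(du)$, the block consists of $G+1$ copies of $(z,u)$.

Now add the contributions of the two modes to the law of $(w_i,w_{i+1})$. Each of the two pairs associated with type $k$ gets the weight

$$\frac12\Big(R_k+\frac G{G+1}S_k\Big)=\frac{c_k}2\,Q\otimes Q.$$

Each of the two pairs formed by $u$ and a fresh word gets the weight

$$\frac12\Big(S'+\frac1{G+1}\sum_k\bar S_k\Big)\otimes Q=\frac\varepsilon4\,Q\otimes Q.$$

By (3), the law of $(w_i,w_{i+1})$ is admissible. Hence $F$ is a motif with horizon 1.

By Lemma 5 of Appendix A, there is a packing of $K$ that covers each given point with probability at least $1-\varepsilon$. Let $M=M_{A,1}$. By Proposition 1, it is exactly scaling on the scale 1 and has the additional properties listed in Theorem 2. It remains to identify its shape.

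### E. Averaging of the small scales

Condition on the packing, and choose the mesh of a modified tile as the unit of length. Let $M^<$ be the measure generated by the free noise and the tiles contained in $\{\ell<1\}$.

**Lemma 4.** *Uniformly in the packing, for bounded $f\ge0$ with compact support,*

$$\mathbb E\Big|\int f\,dM^<-\int f\,dx\Big|^p\le e^{o(N)}\int f^p\,dx.$$

*Proof.* For one copy of the motif, let $\mathcal G$ reveal the mode, the shift and, in the imitation mode, all the words. Put $\bar Y(x)=\mathbb E[e^{F(x)}\,|\,\mathcal G]$. We claim that

$$\sup_x\mathbb E\,\bar Y(x)^p\le e^{o(N)}.\tag{6}$$

In the compensation mode, each atom of $\mathcal G$ has probability at least $\varepsilon/(2G+2)$. Since $\mathbb Ee^{F(x)}=1$, we get $\bar Y\le(2G+2)/\varepsilon$.

In the imitation mode, $F(x)\le b\theta_kN+o(N)$ on a slot of type $k$, whether or not it lies in the bulk. Type 0 thus contributes at most $e^{o(N)}$ to (6). By (5), each of the $O(N)$ other types contributes at most $e^{((p-1)b\theta_k-\eta)N+o(N)}\le e^{o(N)}$. This proves (6).

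Given $\mathcal G$, the restrictions of $F$ to sets at mutual distances at least $C_\varepsilon N$ are independent. This follows from the independence of the blocks and the bound $\phi_+'\ge1/2$.

For $r=2^{1-j}$, let $\mathcal F_j$ reveal the following part of the randomness of $M^<$:

* the free noise with $\ell\ge r$;
* the tiles of mesh $s\ge r$;
* the $\sigma$-fields $\mathcal G$ of the tiles with $s<r\le sA$.

Let $Y_j$ be the density of $\mathbb E[M^<\,|\,\mathcal F_j]$. The tiles are disjoint, so at most one tile of the third kind affects a given $x$. Hence $\mathbb EY_j(x)^p\le e^{o(N)}r^{-\psi(p)}$.

The information added at step $j$ consists of free intervals shorter than $2r$, of $\sigma$-fields $\mathcal G$ of tiles narrower than $2r$, and of the remaining randomness of tiles of mesh less than $2r$. We may therefore apply Lemma 2 with $d_j=C_\varepsilon'Nr$. Since $\psi(p)<p-1$, its series is at most $e^{o(N)}$. ∎

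### F. End of the proof of Theorem 2

Consider the tile that covers the point $(0,1)$, if there is one. It is a.s. modified. In its units, the window $[0,1]$ becomes $[x,x+r]$. By formula (8) of Appendix A, $x$ and $\ln r$ are independent and uniform on $[0,A]$ and $[0,\ln A]$. With probability at least $1-3\varepsilon-o(1)$, the tile exists, it is in the imitation mode, and

$$2e^N<x<A-2e^N,\qquad e^{\varepsilon N+\sqrt N}<r<e^{N-\sqrt N}.$$

Let $k$ be the last level whose arcs have length at least $r$. Then $k+1<k_1$. Since $\ln r$ and the shift are uniform, the window lies in a single arc $I$ of level $k$ and meets at least $\ln m$ of its children, except on an event of probability $O(\ln\ln m/\ln m)+o(1)$.

The position of the window on the circle is independent of $\mu$. Along a uniformly chosen branch, $-\ln\mu$ is a random walk with mean step $\alpha\ln m$. By the law of large numbers and the positivity of the $\pi_i$, all $m$ children of $I$ are regular with probability tending to one.

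Every other tile that affects $I$ either lies in $\{\ell<1\}$ or has mesh at least $A$. Therefore, on $I$,

$$M(dy)=e^{V(y)}\,e^{F(y)}\,M^<(dy)$$

up to a constant factor, and the three terms are independent given the packing. Here $V$ collects the larger tiles and the free noise with $\ell\ge e^N$. The length of $I$ is $o(e^N)$. By the motif property, $V$ has on $I$ the law of the unmodified noise on $\{\ell\ge e^N\}$. By Lemma 1, its oscillation on $I$ tends to zero in probability.

For a regular child $I'$, apply Lemma 4 to $f=e^F\mathbf 1_{I'}$. By Lemma 3, the $p$-th moment of the relative error is at most

$$e^{o(N)}\Big(\sup f\Big/\int f\Big)^{p-1}\le e^{-(p-1)\eta N+o(N)}.$$

Consequently,

$$\frac{M(I')}{M(I)}=(1+o_{\mathbb P}(1))\,\frac{\mu(I')}{\mu(I)}\qquad\text{for all children } I'\text{ of } I .$$

The vector on the right is a copy of $(\pi_1,\dots,\pi_m)$. Let $W$ be the union of the $j\ge\ln m$ children that meet the window. By self-similarity, their normalized $\mu$-masses are distributed as the masses that $\pi$ gives to $j$ equal subintervals. Thus $M^W$ can be coupled with $\pi$ at Wasserstein distance at most $1/j+o_{\mathbb P}(1)$.

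The window is obtained from $W$ by removing at most a fraction $1/j$ at each end, and $\pi$ has no atom at 0 or 1. Let $N\to\infty$, then $m\to\infty$, and finally $\varepsilon\to0$. The law of the shape of $M$ tends to that of $\pi$. ∎

## V. Moments and singularities

For the standard log-normal cascade, $\zeta$ determines the critical moment order $1/(2\lambda^2)$. The multifractal formalism [1] also predicts that the points with local exponent $\alpha$ form a set of dimension

$$\inf_q\,\big(q\alpha-\zeta(q)+1\big)=1-\frac{(\alpha-1-2\lambda^2)^2}{8\lambda^2},\tag{7}$$

whenever this number is positive. Neither statement follows from (1).

**Theorem 3 (Arbitrary critical order and failure of the formalism).** *Let $0<\lambda^2<1/2$ and $1<q_c<1/(2\lambda^2)$. There is a mixing, exactly scaling measure $M$ of unit mean, with log-normal factor of parameter $\lambda^2$, such that:*

*(i) $\mathbb EM[0,T]^q$ is finite for $0<q<q_c$ and infinite for $q>q_c$;*

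*(ii) almost surely, at every point $x$,*

$$\liminf_{r\to0}\frac{\ln M[x-r,x+r]}{\ln r}\ge\alpha_c:=1+2\lambda^2-4\lambda^2\sqrt{q_c}.$$

At $\alpha_c$, expression (7) equals $1-2\lambda^2q_c>0$. So a whole interval of predicted exponents is absent.

*Proof.* Take $T=1$ and $H=2\lambda^2q_c\in(2\lambda^2,1)$. Let $h$ be the process of Lemma 6 in Appendix B, with Hölder constant $C_H$. Let $L_I$ be the continuous density of its occupation measure over the interval $I$. Let $M'$ be an independent standard log-normal cascade with intermittency $\lambda^2/H=1/(2q_c)$ and integral scale $2C_H$. For intervals with rational ends, define

$$M(I)=\int L_I(y)\,M'(dy).$$

This set function is additive and positive, with mean $|I|$. Its law is translation invariant, because $M'$ is stationary and $h$ has stationary increments.

The self-similarity of $h$ gives $L_{sI}(y)\overset{\mathcal L}=s^{1-H}L_I(s^{-H}y)$, jointly in $I$ and $y$. For $I\subset[0,1]$, the function $L_I$ is supported in $[-C_H,C_H]$. Applying (1) to $M'$ with the ratio $s^H$, we obtain

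$$\{M(sI)\}_I\overset{\mathcal L}=s\,e^{\Omega'_{H\ln(1/s)}}\{M(I)\}_I .$$

The Gaussian variable $\Omega'_{H\ln(1/s)}$ has mean $-2\lambda^2\ln(1/s)$ and variance $4\lambda^2\ln(1/s)$, as required.

We have $M[0,1]\le\|L_{[0,1]}\|_\infty M'[-C_H,C_H]$. On the other hand, $L_{[0,1]}$ is bounded below by a positive number on some interval, and both depend only on $h$. The moment properties of $M'$ now give (i). For $1<p<q_c$ we have $\zeta(p)>1$, so Kolmogorov's criterion extends $M$ to a non-atomic measure.

The increments of $h$ on two distant windows are asymptotically independent, and $|h(x)|\to\infty$ in probability as $x\to\infty$. With probability tending to one, the two windows therefore use independent parts of $M'$. This proves mixing.

For (ii), fix $\delta>0$ and work on a compact set. All moments of $\|L_{[0,1]}\|_\infty$ are finite. By scaling and the Borel–Cantelli lemma, $\|L_I\|_\infty\le|I|^{1-H-\delta}$ for all small dyadic intervals $I$. In the same way, the moment of order $\sqrt{q_c}$ of $M'$ gives

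$$M'(J)\le|J|^{1+1/q_c-2/\sqrt{q_c}-\delta}$$

for all small intervals $J$. Finally, $M(I)\le\|L_I\|_\infty M'(h(I))$ and $|h(I)|\le C_H|I|^H$. Letting $\delta\to0$, we obtain the exponent $1-H+H(1+1/q_c-2/\sqrt{q_c})=\alpha_c$. ∎

The walk $B(M[0,t])$, where $B$ is an independent Brownian motion, has the same exact scaling as the MRW. Its critical moment order is $2q_c$. For the value $\lambda^2=0.02$ estimated in [3], this can be any number in $(2,50)$, whereas it is 50 for the MRW.

## VI. Application to tests of multifractality

Let $\mathcal W(\lambda^2)$ be the class of walks $B(M[0,t])$ for which $M$ has unit mean, finite range and exact log-normal scaling on the scale $T$ with parameter $\lambda^2$. We observe a fixed, arbitrarily large number of increments inside $[0,T]$. A procedure is *scale-invariant* if it is unchanged when the data are multiplied by a positive constant. The regression estimator of $\lambda^2$ in [3] is of this kind.

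**Corollary 1.** *Let $0<\lambda^2<1/2$, and let $X_0$ be a Brownian motion or a standard log-normal MRW with intermittency at most $\lambda^2$. The law of the observations of $X_0$, taken up to a positive factor, is a limit in total variation of the corresponding laws of walks in $\mathcal W(\lambda^2)$. Consequently:*

*(i) the power of a scale-invariant test of level $\delta$ of the Brownian hypothesis has infimum at most $\delta$ over $\mathcal W(\lambda^2)$;*

*(ii) if a scale-invariant upper confidence bound for $\lambda^2$ has coverage at least $1-\delta$ on all the classes $\mathcal W(\lambda^2)$, then under every standard log-normal MRW it is at least $1/2$ with probability at least $1-\delta$.*

*Proof.* The shape of the clock of $X_0$ belongs to $\mathcal S(1+2\lambda^2)$. By Theorem 2, it is a limit of shapes of clocks from $\mathcal W(\lambda^2)$. It has no fixed atoms, so we can couple the shapes in such a way that the masses of the sampling intervals converge a.s. to positive limits.

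Given the shape, the increments divided by $M[0,T]^{1/2}$ are independent centred Gaussian variables with these masses as variances. Their laws therefore converge in total variation. This proves the first assertion and (i). For (ii), apply the first assertion to the event that the bound is at least $\lambda^2$, and let $\lambda^2\uparrow1/2$. ∎

## VII. Conclusions and prospects

Exact stochastic scale invariance does not single out the continuous cascades. Under (H), and up to weak closure, its only consequences for the normalized measure are self-similarity and a bound on the mean logarithmic exponent. In the log-normal case, it fixes neither the critical moment order nor the singularity spectrum. A test of multifractality with uniform guarantees thus needs further assumptions.

Theorem 2 describes a closure and does not list the individual solutions. The range of dependence in its proof grows with the accuracy of the approximation, and the attainable shapes for a bounded ratio of range to $T$ remain unknown. Corollary 1 does not exclude pointwise consistent procedures. Finally, we do not know whether the measures of Theorem 3 can be chosen with finite range.

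## Appendix A. Dense packings

An affine-invariant point process has intensity $\rho\,s^{-2}dz\,ds$ for some $\rho$. The change of variables $(x,r)=g^{-1}(0,1)=(-z/s,1/s)$ gives

$$\mathbb E\,\#\{g:(0,1)\in gB\}=\rho\int_B\frac{dx\,dr}r.\tag{8}$$

**Lemma 5.** *For every integer $A\ge2$ and every $\varepsilon>0$, there is a packing of $K=[0,A)\times[1,A)$ that covers $(0,1)$ with probability at least $1-\varepsilon$.*

*Proof.* Let $\Lambda=A^j$. The box $[0,\Lambda)\times[1,\Lambda)$ is a finite disjoint union of tiles $gK$, with meshes $1,A,\dots,A^{j-1}$. Propose affine copies of this box according to a Poisson process with $\rho=1/(\Lambda\ln\Lambda)$. Keep a box if it meets no proposal of larger mesh.

The mean number of such proposals is

$$\rho\int_1^\Lambda(1+s)\Lambda\,s^{-2}ds\le2 .$$

The boxes kept are disjoint, and by (8) they cover $(0,1)$ with probability $c_j\ge e^{-2}$.

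Take an independent packing of $K$ with covering probability $c$. Delete its tiles that meet a box, and fill the boxes with tiles. A tile containing $(0,1)$ lies in $U=[-A,A]\times[1/A,A]$. By (8), the probability that some box meets $U$ without containing $(0,1)$ is at most

$$\rho\int_{1/A}^{A\Lambda}(\Lambda+2Ar)\frac{dr}r-1=O(1/j).$$

The new covering probability is therefore at least $c_j+c(1-c_j)-O(1/j)$. For large $j$, this multiplies $1-c$ by at most $1-e^{-2}/2$. Start from the empty packing and repeat finitely many times. The rule remains local at each step. ∎

## Appendix B. A self-similar process with bounded increments

**Lemma 6.** *For $0<H<1$, there is an $H$-self-similar process $h$ with stationary mixing increments and $h(0)=0$, such that:*

*(i) $|h(x)-h(x')|\le C_H|x-x'|^H$, with a deterministic constant $C_H$;*

*(ii) $h(1)$ has a density, and the occupation measure of $h$ over $[0,1]$ has a continuous density whose supremum has moments of all orders.*

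*Proof.* Let $f_j$ be the trapezoidal function with support $[0,j+2]$ that equals 1 on $[1,j+1]$. Take the packing of $[0,j+2)\times[1,2)$ that keeps the Poisson proposals meeting no other proposal. With independent variables $\xi_g$, uniform on $[-1,1]$, set

$$h_j(x)=\sum_g\xi_g\,s^H\Big[f_j\Big(\frac{x-z}s\Big)-f_j\Big(\frac{-z}s\Big)\Big].$$

The meshes of the tiles lying above a given point differ by factors of at least 2. Each term has an increment of at most $s^H\min(1,|x-x'|/s)$. Summing gives (i) for $h_j$, uniformly in $j$. Define

$$h=\sum_{j,l\ge1}2^{-j}\,l^{-2}\,h_{j,l},$$

where the $h_{j,l}$ are independent and $h_{j,l}$ is a copy of $h_j$. Property (i) and the invariance properties follow. The increments are mixing because they are factors of marked Poisson processes.

Let $0=x_0<x_1<\dots<x_k\le1$ and $\Delta_i=x_i-x_{i-1}$. For $u\in\mathbb R^k$ put $U=\max_i|u_i|\Delta_i^H$. We claim that

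$$\Big|\mathbb E\exp\Big(\mathrm i\sum_iu_i\,(h(x_i)-h(x_{i-1}))\Big)\Big|\le C_k\,e^{-c_k\sqrt U}.\tag{9}$$

Set $u_{k+1}=0$ and $\Delta_{k+1}=\infty$. Let $i'$ be the first index after $i$ with $\Delta_{i'}\ge\Delta_i$. Iterating $i\mapsto i'$ from an index that attains $U$, we find an $i$ with

$$|u_i-u_{i'}|\,\Delta_i^H\ge U/k .$$

The points $x_i,\dots,x_{i'-1}$ form a cluster of diameter $d\le k\Delta_i$, at distance at least $\Delta_i$ from the other points. Take $j=\lceil10d/\Delta_i\rceil+1\le10k+1$, and consider the elements $g$ with

$$1\le\frac{10s}{\Delta_i}\le1+\frac1{100k},\qquad x_i-2s\le z\le x_i-s .$$

For such a $g$, the trapezoid equals 1 on the cluster and vanishes at the other points. The packing contains such a $g$ with probability at least some $p_k>0$.

In the copy $h_{j,l}$, the variable $\xi_g$ then has coefficient $2^{-j}l^{-2}s^H(u_i-u_{i'})$ in the sum in (9). Integrating over $\xi_g$ shows that this copy contributes a factor of modulus at most $1-p_k/2$ whenever $l^2\le c_k'U$. Taking the product over $l$ proves (9). For $k=1$, (9) shows that $h(1)$ has a density.

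Let $L^\epsilon$ be the occupation measure convolved with a smooth probability density supported in $[-\epsilon,\epsilon]$. For even $k$, Fourier inversion gives

$$\mathbb E|L^\epsilon(y)-L^\epsilon(y')|^k\le C_k|y-y'|^{k\delta}\int_{x_1<\dots<x_k}\int_{\mathbb R^k}\prod_i|u_i-u_{i+1}|^\delta\,e^{-c_k\sqrt U}\,du\,dx$$

for $0<\delta\le1$. Since $|u_i-u_{i+1}|\le U(\Delta_i^{-H}+\Delta_{i+1}^{-H})$, the inner integral is at most $C_k\prod_i\Delta_i^{-H(1+2\delta)}$. This is integrable in $x$ if $H(1+2\delta)<1$.

The functions $L^\epsilon$, $\epsilon\le1$, have a common deterministic compact support. Kolmogorov's criterion therefore bounds all moments of their Hölder norms of order $\delta/2$, uniformly in $\epsilon$. Fatou's lemma and the Arzelà–Ascoli theorem give (ii). ∎

## References

[1] U. Frisch, *Turbulence*, Cambridge University Press, 1995.

[2] B. Castaing, Y. Gagne and E. J. Hopfinger, "Velocity probability density functions of high Reynolds number turbulence," *Physica D*, vol. 46, 1990.

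[3] E. Bacry, A. Kozhemyak and J.-F. Muzy, "Log-normal continuous cascades: aggregation properties and estimation. Application to financial time-series," arXiv:0804.0185, 2008.

[4] J. Barral and B. B. Mandelbrot, "Multifractal products of cylindrical pulses," *Probab. Theory Relat. Fields*, vol. 124, 2002.

[5] E. Bacry and J.-F. Muzy, "Log-infinitely divisible multifractal processes," *Comm. Math. Phys.*, vol. 236, 2003.

[6] R. Allez, R. Rhodes and V. Vargas, "Lognormal $\star$-scale invariant random measures," *Probab. Theory Relat. Fields*, vol. 155, 2013; arXiv:1102.1895.

[7] R. Rhodes and V. Vargas, "Gaussian multiplicative chaos and applications: a review," *Probab. Surveys*, vol. 11, 2014.

[8] R. Rhodes, J. Sohier and V. Vargas, "Lévy multiplicative chaos and star scale invariant random measures," *Ann. Probab.*, vol. 42, 2014.

[9] J. Barral and X. Jin, "On exact scaling log-infinitely divisible cascades," *Probab. Theory Relat. Fields*, vol. 160, 2014.

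[10] L. Duvernet, C. Y. Robert and M. Rosenbaum, "Testing the type of a semi-martingale: Itô against multifractal," *Electron. J. Stat.*, vol. 4, 2010.

[11] C. Ludeña and P. Soulier, "Estimating the scaling function of multifractal measures and multifractal random walks using ratios," *Bernoulli*, vol. 20, 2014.

[12] J.-P. Kahane, "Positive martingales and random measures," *Chinese Ann. Math. Ser. B*, vol. 8, 1987.

[13] B. Matérn, *Spatial Variation*, 2nd ed., Springer, 1986.

[14] D. S. Ornstein and B. Weiss, "Entropy and isomorphism theorems for actions of amenable groups," *J. Analyse Math.*, vol. 48, 1987.

[15] D. Geman and J. Horowitz, "Occupation densities," *Ann. Probab.*, vol. 8, 1980.

[16] H. Föllmer, C.-T. Wu and M. Yor, "On weak Brownian motions of arbitrary order," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 36, 2000.

[17] H. Kesten and F. Spitzer, "A limit theorem related to a new class of self similar processes," *Z. Wahrsch. Verw. Gebiete*, vol. 50, 1979.

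[18] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.

[19] E. A. Novikov, "Intermittency and scale similarity in the structure of a turbulent flow," *J. Appl. Math. Mech.*, vol. 35, 1971.
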